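# Explicit Optimal Storage Operation in Renewable Energy Communities without Perfect Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incentive-based renewable energy community, the storage schedule of minimum cost is known in closed form when all future load and generation are given. This paper removes that assumption. The profiles range over an arbitrary bounded set, and the manager observes the current period and any available forecasts. Tariffs are constant, the storage units have a common efficiency, and any capacity or discharge limits apply at community level, with unrestricted discharge in the last period. We characterize the scenario-dependent cost guarantees that a causal policy can meet, and give an explicit rule that meets each achievable guarantee. For worst-case regret, the optimal rule is the known formula evaluated at the guaranteed future deficit plus an adaptive margin, and the optimal regret is given by an exact formula. Under interval forecasts, a scalar recursion yields the initial margin. Computing it exactly is NP-hard, but it has a fully polynomial approximation scheme.

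## I. Introduction

A renewable energy community (REC) of the Italian type earns an incentive on the smaller of its demand and its renewable injection in each period. Storage raises this income by moving surplus to periods of deficit. Every stored unit incurs a conversion loss, however, so charging pays only if a deficit follows.

Zanvettor, Casini and Vicino [1] solved this problem for known profiles and unlimited storage. They proved that an optimal schedule charges only from the community surplus and discharges only into its deficit, and obtained a formula that stops charging once the stock covers all future deficits. Commands for the individual units are derived in [2]. According to its abstract, the journal version [3] also studies the robustness of the solution to uncertain profiles. A robust program maximizing the worst-case profit of a REC is proposed in [4]. Outside the REC setting, online storage algorithms with worst-case guarantees are known for uncertain prices [5] and for peak reduction [6].

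The idea of fixing a guarantee and acting at the boundary of what it permits comes from the threat-based policies of [7] and the ratio-pursuit algorithms of [6], [8]. With one charging period and one uncertain deficit, our regret problem is the classical minimax-regret newsvendor problem [9].

### Contribution

We extend the explicit solution of [1] from one known scenario to any bounded scenario set. Correlated errors, look-ahead and forecast updates are allowed, provided that the data of the current period are observed.

- Theorem 1 gives a necessary and sufficient condition for a scenario-dependent savings target to be achievable, and an explicit policy that achieves it. This covers the worst-case bill, regret and the competitive ratio.
- Theorem 2 gives the minimax regret and an optimal policy. For a single scenario and unlimited storage, the policy is the formula of [1].
- Theorem 3 treats interval forecasts. It gives an exact pseudo-polynomial recursion, a fully polynomial approximation scheme and an NP-hardness proof.

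As in [1], tariffs are constant and the efficiency is common to all units. We also allow capacity and discharge limits at community level, with no discharge limit in the last period. We are not aware of an earlier exact solution of this multi-period problem.

### Paper organization

Section II describes the model. Section III contains the results and their proofs. Section IV works out two examples, and Section V concludes.

### Notation

We write $z^+=\max\{z,0\}$. The periods form the set $\mathcal T=\{0,\dots,T-1\}$, with $T\ge2$. *Instant* $t$ is the start of period $t$, and instant $T$ is the end of the horizon. The scenario index $\omega$ is omitted when it is clear.

## II. Problem Formulation

### A. Community-level model

Following [1], let $L(t)\ge0$ and $R(t)\ge0$ be the community demand and generation after prosumers have balanced their own loads. Put $P(t)=R(t)-L(t)$. At most $\overline E^c(t)\le R(t)$ can be charged in period $t$. With efficiency $\eta\in(0,1)$, a schedule $(E^c,E^d)$ is feasible if

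$$S(t+1)=S(t)+\eta E^c(t)-E^d(t)/\eta,\qquad S(t)\le\overline S,\qquad S(0)=S(T)=0,$$

$$0\le E^c(t)\le\overline E^c(t),\qquad 0\le E^d(t)\le\min\{\eta S(t),\overline E^d(t)\}.$$

The limits $\overline S$ and $\overline E^d(t)$ may be infinite. We assume $\overline E^d(T-1)=\infty$, so that any remaining energy can be sold at the end. The constraints force $E^c(T-1)=0$, and we therefore set $\overline E^c(T-1)=0$.

With infinite limits this is the model of [1]. Community commands can then be split among the units in proportion to their available surplus when charging, and to their stock when discharging. Finite limits describe, for instance, a single community battery.

Let $c^p$ be the purchase price, $c^s>0$ the selling price and $k\ge0$ the incentive. The self-consumption with and without storage is

$$A^s(t)=\min\{L(t),R(t)-E^c(t)+E^d(t)\},\qquad A^0(t)=\min\{L(t),R(t)\},$$

and the bill is

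$$J=\sum_{t\in\mathcal T}\Big(c^pL(t)-c^s\big(R(t)-E^c(t)+E^d(t)\big)-kA^s(t)\Big).$$

Let $J^0$ be the bill with idle storage, and let $\alpha=c^s(1-\eta^2)/\eta^2$. Since $\sum_tE^d(t)=\eta^2\sum_tE^c(t)$, the *savings* are

$$V=J^0-J=k\sum_{t\in\mathcal T}\big(A^s(t)-A^0(t)\big)-\alpha\eta^2\sum_{t\in\mathcal T}E^c(t).\tag{1}$$

### B. Uncertainty and information

Let $\Omega$ be a nonempty set of scenarios. Each $\omega\in\Omega$ specifies the profiles $L,R,\overline E^c,\overline E^d$, with $L$ and $R$ uniformly bounded.

Let $\Omega_t(\omega)$ be the set of scenarios that the manager cannot distinguish from $\omega$ when acting in period $t$. For each $t$ these sets partition $\Omega$, and $\Omega_{t+1}(\omega)\subseteq\Omega_t(\omega)$. Scenarios in $\Omega_t(\omega)$ have the same data in periods $0,\dots,t$. Forecasts may refine the partitions further.

A *causal policy* assigns a feasible schedule to each scenario, in such a way that the commands of period $t$ are constant on each $\Omega_t(\omega)$. We write $V^\circ(\omega)$ for the largest savings possible when $\omega$ is known in advance.

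## III. Optimal Storage Operation

**Problem 1.** Given a bounded target $\varphi:\Omega\to\mathbb R$, find a causal policy that *attains* $\varphi$, meaning that $V(\omega)\ge\varphi(\omega)$ for all $\omega$, or show that none exists.

The target $\varphi=J^0-\overline J$ caps the bill at $\overline J$, and $\varphi=\theta V^\circ$ asks for a fraction $\theta$ of the ideal savings. The target $\varphi=V^\circ-\rho$ leads to the second problem.

**Problem 2.** Find a causal policy minimizing the worst-case regret $\sup_\omega\big(V^\circ(\omega)-V(\omega)\big)$.

Randomization does not improve guarantees on the expected savings in each scenario. Indeed, the constraints are linear and $V$ is concave, so a randomized policy can be replaced by its average.

### A. Regular schedules

We measure energy by the amount that can be delivered, and define

$$b(t)=\eta^2\min\{\overline E^c(t),P(t)^+\},\qquad d(t)=\min\{\overline E^d(t),(-P(t))^+\},\qquad K=\eta\overline S.$$

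Note that $b(t)d(t)=0$. Put $x(t)=b(t)-d(t)$, $D(r)=\sum_{t\ge r}d(t)$ and $\beta=k-\alpha$.

A *regular* schedule starts from the stock $y(0)=0$ and satisfies

$$0\le c(t)\le\min\{b(t),K-y(t)\},\quad u(t)=\min\{d(t),y(t)\},\quad y(t+1)=y(t)+c(t)-u(t).$$

Its commands are $E^c(t)=c(t)/\eta^2$ and $E^d(t)=u(t)$, except that $E^d(T-1)=y(T-1)$. Thus $y(t)=\eta S(t)$ for $t<T$, while $y(T)$ is the residue sold without incentive.

Let $C(t)=\sum_{\tau<t}c(\tau)$ and $U(t)=\sum_{\tau<t}u(\tau)$, so that $y=C-U$. A regular schedule has $A^s(t)-A^0(t)=u(t)$, and hence

$$V=kU(T)-\alpha C(T)=\beta U(T)-\alpha y(T).\tag{2}$$

The following proposition is the causal counterpart of the optimality conditions of [1].

**Proposition 1.** *For every causal policy, there is a regular causal policy whose savings are at least as large in every scenario.*

*Proof.* For the given policy, put $\tilde y(t)=\eta S(t)$, $z(t)=\eta^2E^c(t)-E^d(t)$ and $a(t)=A^s(t)-A^0(t)$. Then $\tilde y(t+1)=\tilde y(t)+z(t)$. Define a regular policy by

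$$c(t)=\min\{z(t)^+,b(t),K-y(t)\}.$$

It is causal, and $c(t)\le\eta^2E^c(t)$. By (1) and (2), it suffices to prove by induction that

$$U(t)\ge\sum_{\tau<t}a(\tau),\qquad C(t)\ge\sum_{\tau<t}a(\tau)+\tilde y(t).$$

Both inequalities hold at $t=0$.

Suppose that $P(t)\ge0$. Then $a\le\min\{0,P-z/\eta^2\}\le\min\{0,\eta^2P-z\}$. Since $z\le\eta^2\overline E^c$, this gives $a\le0$ and $a+z\le\min\{z^+,b\}$. The first inequality is therefore preserved, and so is the second if $c=\min\{z^+,b\}$. Otherwise $y(t+1)=K\ge\tilde y(t+1)$, and the second follows from the first.

Suppose that $P(t)<0$. Then $a=\min\{-P,E^d-E^c\}$, so $a\le d$ and $a+z\le0$. The second inequality is preserved, and so is the first if $u=d$. Otherwise $U(t+1)=C(t+1)$, and the first follows from the second. ∎

If $k\le\alpha$, then (2) shows that idle storage is optimal in every scenario, as in [1]. **From now on we assume $k>\alpha$** and set

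$$q=\alpha/k\in(0,1),\qquad\text{so that}\quad\beta=k(1-q).$$

Every regular schedule obeys

$$U(t+1)=\min\{U(t)+d(t),\,C(t)\},\qquad C(t+1)\le\min\{C(t)+b(t),\,U(t)+K\}.\tag{3}$$

Call $t+1$ a *throttling instant* if the inequality is strict, that is, if the schedule charges less than it could in period $t$.

The *greedy schedule started at $r$* is idle before instant $r$ and charges as much as possible afterwards. Its totals $U^r,C^r$ vanish at $r$ and satisfy (3) with equality for $t\ge r$. Define

$$F(r,t)=U^r(t).$$

The stock of the greedy schedule started at $0$ is denoted by $s(t)$. With $\Pi$ the projection onto $[0,K]$, it satisfies $s(0)=0$ and $s(t+1)=\Pi(s(t)+x(t))$.

**Lemma 1.** *Fix a scenario and a regular schedule.*

1. *$U(t)\le C(r)+F(r,t)$ whenever $r\le t$.*
2. *For each $t\ge1$, equality holds for some $r<t$ that is either $0$ or a throttling instant.*
3. *$y(t)\le s(t)$, and the missed self-consumption $M(t)=F(0,t)-U(t)$ is nondecreasing.*

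*Moreover, $V^\circ=\beta F(0,T)$.*

*Proof.* The right-hand sides of (3) are monotone in $(U,C)$ and commute with adding a common constant. Since $U(r)\le C(r)$, induction gives $U(t)\le C(r)+U^r(t)$ and $C(t)\le C(r)+C^r(t)$. This proves item 1.

For item 2, we show by induction that there are $r,r'\le t$, each equal to $0$ or to a throttling instant, such that

$$U(t)\ge C(r)+U^r(t),\qquad C(t)\ge C(r')+C^{r'}(t).$$

At $t=0$ take $r=r'=0$. For the inductive step, $U(t+1)$ equals one of

$$U(t)+d(t)\ge C(r)+U^r(t+1),\qquad C(t)\ge C(r')+U^{r'}(t+1).$$

In both cases the index used is at most $t$, which gives the strict inequality required in item 2. If $t+1$ is a throttling instant, take it as the new $r'$. Otherwise $C(t+1)$ equals one of

$$C(t)+b(t)\ge C(r')+C^{r'}(t+1),\qquad U(t)+K\ge C(r)+C^r(t+1).$$

For item 3, the bound $y(t+1)\le\Pi(y(t)+x(t))$ gives $y\le s$ by induction. Thus $M(t+1)-M(t)=\min\{d(t),s(t)\}-\min\{d(t),y(t)\}\ge0$.

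Finally, Proposition 1, (2) and item 1 give $V^\circ\le\beta F(0,T)$. The choice $C(t)=\min\{C^0(t),F(0,T)\}$ defines a regular schedule with $U=U^0$ and $y(T)=0$, which attains this bound. ∎

### B. Attainable targets

An *envelope* for $\varphi$ is a family of real numbers $H_\omega(r)$, $1\le r\le T$, constant on each $\Omega_{r-1}(\omega)$, with two properties:

- **(H1)** $H_\omega(r)\le D_\omega(r)-\varphi(\omega)/k$.
- **(H2)** Every regular causal policy attaining $\varphi$ satisfies $qC(r)\le U(r)+H(r)$ in every scenario.

An envelope always exists, namely

$$H_\omega(r)=\inf_{\omega'\in\Omega_{r-1}(\omega)}\big(D_{\omega'}(r)-\varphi(\omega')/k\big).\tag{4}$$

Property (H1) is immediate. For (H2), a regular policy attaining $\varphi$ satisfies, by (2),

$$qC(r)\le qC(T)\le U(T)-\varphi/k\le U(r)+D(r)-\varphi/k,$$

and $C(r)$ and $U(r)$ are constant on $\Omega_{r-1}(\omega)$.

**Theorem 1.** *In the model of Section II with $k>\alpha$, let $H$ be any envelope for $\varphi$, such as (4). The following statements are equivalent.*

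*(a) Some causal policy attains $\varphi$.*

*(b) For every scenario, every $m\ge0$ and all instants $0=r_0<r_1<\dots<r_{m+1}=T$,*

$$q^m\frac{\varphi}{\beta}\le\sum_{i=0}^mq^iF(r_i,r_{i+1})+\sum_{i=1}^mq^{i-1}H(r_i).\tag{5}$$

*(c) The target is attained by the regular causal policy*

$$c(t)=\min\left\{b(t),\ K-y(t),\ \Big(\frac{U(t)+H(t+1)}{q}-C(t)\Big)^+\right\}.\tag{6}$$

*Proof.* Clearly (c) implies (a).

Assume (a). By Proposition 1 the policy can be taken regular. Lemma 1 and (H2) give $U(r_1)\le F(0,r_1)$ and

$$q^iU(r_{i+1})\le q^{i-1}U(r_i)+q^{i-1}H(r_i)+q^iF(r_i,r_{i+1}),\qquad 1\le i\le m.\tag{7}$$

Summing shows that $q^mU(T)$ is at most the right-hand side of (5). Since $\varphi\le V\le\beta U(T)$, statement (b) follows.

Assume (b), and run policy (6) in any scenario. Whenever $b(t)>0$ we have $d(t)=0$, so $U(t+1)=U(t)$. Consequently,

$$qC(r)\ge U(r)+H(r)\quad\text{if $r$ is a throttling instant},\tag{8}$$

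$$qC(r)\le U(r)+H(r)\quad\text{if }c(r-1)>0.\tag{9}$$

Apply item 2 of Lemma 1 at $T$, then at the instant it returns, and so on until $0$ is reached. This produces $0=r_0<\dots<r_{m+1}=T$, where $r_1,\dots,r_m$ are throttling instants and

$$U(r_{i+1})=C(r_i)+F(r_i,r_{i+1}),\qquad 0\le i\le m.$$

For this sequence $U(r_1)=F(0,r_1)$, and by (8) the inequalities (7) hold in the reverse direction. Hence $q^mU(T)$ is at least the right-hand side of (5), and (b) gives $\beta U(T)\ge\varphi$.

If $y(T)=0$, then $V=\beta U(T)\ge\varphi$. If $y(T)>0$, let $r-1$ be the last period with positive charge. The stock stays positive from instant $r$ onwards, so $U(T)=U(r)+D(r)$. By (9) and (H1),

$$qC(T)=qC(r)\le U(r)+D(r)-\varphi/k=U(T)-\varphi/k.$$

By (2), this again says $V\ge\varphi$. ∎

### C. Minimax regret

For $1\le r\le t\le T$, define

$$\underline D_\omega(r)=\inf_{\omega'\in\Omega_{r-1}(\omega)}D_{\omega'}(r),\qquad w(r,t)=F(0,t)-F(0,r)-F(r,t)-\underline D(r).$$

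The quantity $\underline D(r)$ is the future deficit that is guaranteed when period $r-1$ is decided. The first three terms of $w(r,t)$ measure the self-consumption lost up to instant $t$ if no energy is carried across instant $r$. Thus $w(r,t)$ is the part of that carried energy which exceeds the guaranteed deficit.

**Theorem 2.** *In the model of Section II with $k>\alpha$, the optimal value of Problem 2 is*

$$\rho^*=\beta\,\sup\ \sum_{i=1}^mq^i\,w_\omega(r_i,r_{i+1}),\tag{10}$$

*where the supremum is over $\omega\in\Omega$, $m\ge0$ and $0<r_1<\dots<r_{m+1}=T$. For any $\rho\ge\rho^*$, define the margin*

$$\mu(t)=\frac{\rho-\beta M(t)}{\alpha}.$$

*Then the following policy, with $E^d(T-1)=\eta S(T-1)$, has regret at most $\rho$ in every scenario:*

$$E^c(t)=\min\left\{\overline E^c(t),\ P(t)^+,\ \frac{\overline S-S(t)}{\eta},\ \frac{\big(\underline D(t+1)+\mu(t)-\eta S(t)\big)^+}{\eta^2}\right\},\tag{11}$$

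$$E^d(t)=\min\big\{\overline E^d(t),\ (-P(t))^+,\ \eta S(t)\big\},\qquad t<T-1.\tag{12}$$

*In particular, it is optimal for $\rho=\rho^*$.*

*Proof.* Fix a real number $\rho$ and let $\varphi=\beta F(0,T)-\rho$. We claim that

$$H(r)=q\underline D(r)-(1-q)F(0,r)+\rho/k$$

is an envelope. It is constant on $\Omega_{r-1}(\omega)$. Property (H1) follows from $F(0,T)\le F(0,r)+D(r)$ and $\underline D(r)\le D(r)$.

For (H2), by (2) and Lemma 1, the regret of a regular schedule is

$$\beta M(T)+\alpha y(T)\ge\beta M(r)+\alpha\big(y(r)-D(r)\big).$$

Under a causal policy, $M(r)$ and $y(r)$ are constant on $\Omega_{r-1}(\omega)$. If the regret is at most $\rho$ throughout this set, then

$$y(r)\le\underline D(r)+\big(\rho-\beta M(r)\big)/\alpha.$$

Multiplying by $q$ and substituting $y=C-U$ and $M(r)=F(0,r)-U(r)$ turns this into $qC(r)\le U(r)+H(r)$. This proves the claim. The same substitution turns (6) into (11), because $F(0,t+1)=F(0,t)$ whenever $b(t)>0$.

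It remains to evaluate (5). We have $\sum_{i=1}^mq^{i-1}\rho/k=(1-q^m)\rho/\beta$, and summation by parts gives

$$q^mF(0,T)+\sum_{i=1}^m(q^{i-1}-q^i)F(0,r_i)=\sum_{i=0}^mq^i\big(F(0,r_{i+1})-F(0,r_i)\big).$$

Condition (5) therefore becomes

$$\frac\rho\beta\ge\sum_{i=0}^mq^i\big(F(0,r_{i+1})-F(0,r_i)-F(r_i,r_{i+1})\big)-\sum_{i=1}^mq^i\underline D(r_i).$$

The term with $i=0$ vanishes. So statement (b) of Theorem 1 holds exactly when $\rho\ge\rho^*$, and the result follows. ∎

**Remark 1.** For a single scenario, $\underline D=D$ and $w\le0$, so $\rho^*=0$. The optimal policy then has $M=\mu=0$. With infinite limits, (11)–(12) reduce to the solution of [1]. Under uncertainty, the manager needs only $\rho^*$, the guaranteed deficit and the counter $M$, which is obtained by simulating the greedy stock $s$ on past data.

**Corollary 1.** *Let $\overline w=\sup_{\omega,\,0<r<T}w_\omega(r,T)^+$. Then $\overline w\le K$ and*

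$$(1-q)\,\alpha\overline w\le\rho^*\le\alpha\overline w.$$

*Neither constant can be improved uniformly over the horizon. In particular, zero regret is achievable if and only if $\overline w=0$.*

*Proof.* Item 3 of Lemma 1, applied to the greedy schedule started at $r$, shows that $w(r,t)$ is nondecreasing in $t$. Hence (10) is at most $\beta\overline wq/(1-q)=\alpha\overline w$. Restricting (10) to $m\le1$ gives the lower bound. Item 1, applied to the greedy schedule started at $0$, gives $w(r,T)\le s(r)\le K$. Sharpness is shown in Section IV-B. ∎

### D. Interval forecasts

We first rewrite (10). A *window* is a nonempty set of consecutive periods $\{r,\dots,t-1\}$, and its value is

$$v=\sum_{\tau=r}^{t-1}\min\{s(\tau),-x(\tau)\}-\underline D(r),$$

with $\underline D(0)=\inf_\omega D_\omega(0)$. A *plan* consists of a scenario and $m\ge0$ disjoint windows in chronological order. If their values are $v_1,\dots,v_m$, the value of the plan is $\sum_{i=1}^mq^iv_i$.

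**Lemma 2.** *The supremum of the plan values is $\rho^*/\beta$, and the supremum of $v^+$ over all scenarios and windows is $\overline w$.*

*Proof.* Let $N(r,t)=F(0,t)-F(0,r)-F(r,t)$, which is nondecreasing in $t$. We show that

$$N(r,t)=\max_{r\le t'\le t}\ \sum_{\tau=r}^{t'-1}\min\{s(\tau),-x(\tau)\}.\tag{13}$$

Each summand equals $\min\{s(\tau),d(\tau)\}-b(\tau)$. Since $F(r,t')\le\sum_{\tau=r}^{t'-1}b(\tau)$, each sum is at most $N(r,t')\le N(r,t)$.

If $N(r,t)=0$, take $t'=r$. Otherwise, let $t'-1\ge r$ be the last period before $t$ in which the greedy schedules started at $0$ and at $r$ deliver different amounts. The second schedule is empty at $t'$. Equal stocks remain equal, so its stock is strictly below $s\le K$ at instants $r,\dots,t'-1$. It has therefore accepted all the supply, and $F(r,t')=\sum_{\tau=r}^{t'-1}b(\tau)$. Since $N(r,t')=N(r,t)$, this proves (13).

Deleting all nonpositive terms from a sum $\sum_iq^iv_i$ and renumbering the rest cannot decrease it. By (13), each sum in (10) therefore yields a plan of at least the same value. Conversely, the positive windows of a plan start at instants $r_i>0$, because $N(0,t)=0$, and they satisfy $v_i\le w(r_i,r_{i+1})$. The claim about $\overline w$ follows from (13) with $t=T$. ∎

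By *interval forecasts* we mean the following setting:

- $\Omega$ is a Cartesian product of sets of single-period data.
- The manager observes only past and current data.
- Each $x(t)$ ranges over an interval $[\underline x(t),\overline x(t)]$.

In this case $\underline D(r)=\sum_{t\ge r}(-\overline x(t))^+$.

**Theorem 3.** *Under interval forecasts and $k>\alpha$, the following hold.*

*(a) $\rho^*=\beta Y_0(0)$, where $Y_T=Z_T=0$ and*

$$\begin{aligned}W_t(s)&=\min\{s,-\underline x(t)\}+Z_{t+1}\big(\Pi(s+\underline x(t))\big),\\ Y_t(s)&=\max\big\{Y_{t+1}\big(\Pi(s+\overline x(t))\big),\ q\big(W_t(s)-\underline D(t)\big)\big\},\\ Z_t(s)&=\max\{Y_t(s),W_t(s)\}.\end{aligned}$$

*If the endpoints are integers and $K$ is an integer or infinite, this takes $O(TQ)$ arithmetic operations, where $Q=1+\min\{K,\sum_t\overline x(t)^+\}$.*

*(b) For rational data and $\varepsilon\in(0,1)$, a number $\rho\in[\rho^*,(1+\varepsilon)\rho^*]$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

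*(c) For any fixed rational $\eta,c^s,k$ with $k>\alpha$, computing $\rho^*$ exactly is NP-hard, even with unlimited capacity and discharge power.*

*Proof.* (a) We maximize the plan value by dynamic programming, given $s(t)=s$. Let $Y_t(s)$ be the best value of a plan whose windows start at $t$ or later. Let $W_t(s)$ be the best remaining value when period $t$ lies in an open window of weight $1$ whose term $\underline D$ has already been subtracted. Let $Z_t(s)$ be the same quantity when that window may also close at instant $t$.

These functions satisfy the stated recursion, with each endpoint replaced by a maximum over $x\in[\underline x(t),\overline x(t)]$. For a nondecreasing, $1$-Lipschitz function $Z$,

$$\min\{s,-x\}+Z(\Pi(s+x))=\begin{cases}s+Z(0),&s+x\le0,\\-x+Z(\Pi(s+x)),&s+x\ge0.\end{cases}\tag{14}$$

This expression is nondecreasing and $1$-Lipschitz in $s$, and nonincreasing in $x$. By backward induction, $W_t,Y_t,Z_t$ are all nondecreasing and $1$-Lipschitz. The maxima are thus attained at $\underline x(t)$ inside windows and at $\overline x(t)$ outside them. We call such plans *endpoint plans*. With integer data they reach at most $Q$ stock values at each instant.

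(b) Iterating (14) shows that a window's value is nondecreasing in its initial stock and is largest at the lower endpoints. So $\overline w$ can be found by evaluating each window with upper endpoints before it and lower endpoints inside it. If $\overline w=0$, return $0$. Otherwise put $\delta=\varepsilon q\overline w/T$.

Build endpoint plans from left to right, appending either one period outside the windows or one whole window of positive value. Round each term $q^iv_i$ down to a multiple of $\delta$. Among partial plans with the same end instant, number of windows and rounded total, keep only one with the largest stock. Nothing is lost, since a larger stock cannot decrease later stocks or window values.

Totals are at most $Tq\overline w=T^2\delta/\varepsilon$, so only $O(T^4/\varepsilon)$ partial plans are kept. The best rounded total $\widehat Y$ satisfies $\widehat Y\le\rho^*/\beta\le\widehat Y+T\delta$. Return $\rho=\beta(\widehat Y+T\delta)$. By Corollary 1, $\beta T\delta\le\varepsilon\rho^*$.

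(c) We reduce from Subset Sum, which is NP-complete [10]. It asks whether some subset of given positive integers $a_1,\dots,a_n$ has a given positive sum $A$. Put

$$e_j=q^{n+1-j}a_j,\qquad E=\sum_je_j,\qquad\Delta=E+2A,\qquad B=\frac{\Delta}{q^{n+1}(1-q)^2}.$$

These numbers have polynomial length. The ranges of $x(t)$ are, in order:

- an initial supply $\{B+E\}$;
- for each $j=1,\dots,n$, a drain $[-B,0]$, a choice $[-e_j,\,2a_j-e_j]$ and a refill $\{B\}$;
- a final drain $[-B-2A,\,0]$.

They are realized by $L=(-x)^+$ and $R=\overline E^c=x^+/\eta^2$. Here $\underline D=0$, and by (a) only endpoint plans matter.

A refill separates any two drains. Hence a window containing a drain has value at most $B+\Delta$, and any other window has value at most $\Delta$. At most $n+1$ windows contain a drain. Put $\Sigma=\sum_{i=1}^{n+1}q^i$. Unless the first $n+1$ windows exist and each contains a drain, the plan value is at most

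$$B\big(\Sigma-q^{n+1}+q^{n+2}\big)+\frac{\Delta q}{1-q}<B\Sigma.$$

In the remaining case, there are exactly $n+1$ windows and window $j$ contains only the $j$-th drain. Let $I$ be the set of choices at their upper endpoint, and write $a(I)=\sum_{j\in I}a_j$. The initial reserve $E$ ensures that the stock is never truncated at zero before the final drain, where it equals $B+2a(I)$.

Since $B\ge E$, extending a window across a refill or the initial supply never helps. The best value of window $j\le n$ is therefore $B$ if $j\in I$, and $B+e_j$ otherwise. That of the last window is $B+2\min\{a(I),A\}$. For every $I$, one endpoint plan attains all these values, and its total is

$$B\Sigma+q^{n+1}\Big(\sum_ja_j+A-|a(I)-A|\Big).$$

Thus $\rho^*/\beta=B\Sigma+q^{n+1}(\sum_ja_j+A)$ if and only if some subset has sum $A$. ∎

The rounding in part (b) is the standard knapsack technique of Ibarra and Kim [11]. By Theorem 2, the resulting $\rho$ can be used directly in (11).

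## IV. Numerical Results

Both examples are solved in closed form. We take unlimited storage and the parameters of [1]: $\eta=0.9$, $c^s=0.18$ €/kWh and $k=0.12$ €/kWh. Then $\alpha=19/450$ €/kWh, $\beta=7/90$ €/kWh and $q=19/54$. Energies are given in deliverable units.

### A. A single day

A surplus of 150 kWh is followed by a deficit between 40 and 140 kWh. Here $\overline w=100$ kWh, and (10) gives $\rho^*=\beta q\overline w\approx2.74$ €. The margin is about 64.8 kWh, so the optimal policy stores about 104.8 kWh. This agrees with the newsvendor solution [9].

### B. Several days

Each of $N$ days has a certain surplus $a=100$ kWh, followed by a deficit in $[0,a]$. Every window has value at most $a$, and a positive window must contain a deficit period. The $N$ deficit periods at full demand attain this value, so

$$\rho^*=\beta a\sum_{i=1}^Nq^i=\alpha a(1-q^N).$$

Since $\overline w=a$, the cases $N=1$ and $N\to\infty$ prove that both bounds in Corollary 1 are sharp.

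For comparison, apply the formula of [1] each day with the true stock and a forecast of the remaining deficits.

- With the smallest possible deficits as the forecast, it never charges. Its worst-case regret is $\beta aN$.
- With the largest, it charges towards the level $(N-j+1)a$ on day $j$ and serves every deficit. Its largest residue is $a\max_j\min\{j,N-j+1\}$, reached when no deficit occurs. Its worst-case regret is $\alpha a\lceil N/2\rceil$.

**Table I.** Worst-case regret in euros.

| Policy | $N=1$ | $N=2$ | $N=7$ | $N=30$ |
|---|---|---|---|---|
| Formula of [1], smallest deficits | 7.78 | 15.56 | 54.44 | 233.33 |
| Formula of [1], largest deficits | 4.22 | 4.22 | 16.89 | 63.33 |
| Optimal policy (11)–(12) | 2.74 | 3.70 | 4.22 | 4.22 |

The first two regrets grow linearly with the horizon, while the optimal one stays below $\alpha a$.

## V. Conclusions

The explicit storage schedule of [1] extends to uncertain profiles when the current period is observed. A single form of charging rule meets every savings target that a causal policy can meet. For worst-case regret, it stores up to the guaranteed future deficit plus a margin that shrinks whenever self-consumption is missed. The optimal regret is given by (10) and lies within a factor $k/(k-\alpha)$ of $\alpha\overline w$. Under interval forecasts it is NP-hard to compute, but it can be approximated to any relative accuracy in polynomial time.

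The proofs use the fact that every stored unit has the same cost and can serve any later deficit. They do not cover time-varying tariffs, unequal efficiencies or separate capacity limits for individual members.
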